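# The Number of Clusters in Model-based Clustering of Count Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite mixtures of Poisson processes are often fitted to populations that have no true clusters. We determine how many clusters such data require. The expected counts are assumed bounded, and the normalized intensities are drawn from an arbitrary distribution on a ball of functions of smoothness $s$ that are bounded away from zero. Then $G$ clusters reproduce the law of the data to Hellinger error $G^{-s-1/2+o(1)}$, and this exponent is sharp. Under the same smoothness constraint, the estimation error of maximum likelihood has a bound that does not depend on $G$. Hence $N^{2s/(2s+1)^2+o(1)}$ clusters are sufficient, and in the worst case necessary, to attain the minimax rate from $N$ processes. The exponent never exceeds $1/4$. Cross-validated likelihood attains the minimax rate. For a least favourable population, and for one with independent uniform wavelet coefficients, we find the exact growth exponent of the number of clusters selected by AIC and BIC. Both criteria miss the minimax rate by a power of $N$ in these populations.

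**Keywords** Count process · Cox process · Mixture models · Number of clusters · Cross-validation · Minimax rate

## 1 Introduction

Model-based clustering describes a population by a finite mixture and chooses the number of components by model selection (Fraley and Raftery 2002). For count processes, Ng and Murphy (2021) use Poisson components with smooth normalized intensities and give each process its own scaling factor. They select the number of clusters $G$ by cross-validated likelihood (Smyth 2000), because the dimension of such a model is hard to define. Barrack and Preston (2017) leave open whether AIC and BIC are suitable for mixtures of Poisson processes.

The theory of order selection mostly assumes that a finite mixture is true (Keribin 2000; Gassiat and van Handel 2013). In applications, however, no two bike stations or telephone users have exactly the same profile. The observations are then Cox processes, and estimates of the order can be expected to diverge (Leroux 1992; Cai et al. 2021). Three questions remain. How many clusters are needed, what does each additional cluster cost, and do the usual criteria find enough of them?

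For Gaussian location mixtures in fixed dimension, moment matching gives very accurate finite approximations, and a power of $\log N$ components is enough under light tails (Ghosal and van der Vaart 2001; Polyanskiy and Wu 2020; Ma et al. 2025). Less is known when the latent parameter is a function. Quantizing functions of finite smoothness gives errors that are only logarithmic in $G$ (Luschgy and Pagès 2002). The general bound of Li and Barron (2000) gives Kullback–Leibler error $O(1/G)$. Refinements of the sampling argument behind such bounds gain a power of $G$ for finite-dimensional families of components (Makovoz 1996; Siegel and Xu 2024).

For estimation, Rakhlin et al. (2005) obtain an error bound that is free of $G$, at the slow rate $N^{-1/2}$. Bounds for mixtures of product densities with $m$ bins have a squared stochastic error of order $Gm/N$ (Vandermeulen 2023; Chhor et al. 2024). Delaigle and Meister (2021) obtain polynomial rates for infinite-dimensional Gaussian mixtures by a series estimator, under exponential spectral decay.

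We answer the three questions for bounded expected counts and for intensities of smoothness $s$ that are bounded away from zero. The worst-case squared approximation error is $G^{-2s-1+o(1)}$. The estimation error of the constrained maximum likelihood estimator (MLE) obeys the same bound for every $G$ as for one cluster. Therefore $N^{1/4+o(1)}$ clusters suffice for the minimax rate at every smoothness, and the exponent $1/4$ cannot be lowered. Cross-validation attains the minimax rate, whereas criteria that count parameters can be polynomially slower.

Section 2 introduces the intensities and the distances. Section 3 defines the estimators and states the results. Section 4 gives examples, and Section 5 discusses the scope of the results. The proofs are in Appendices A–E.

## 2 Preliminaries

### 2.1 Smooth Intensity Functions

Time is scaled to $[0,1)$. Let $\varphi_1=1,\varphi_2,\ldots$ be an orthonormal system, with indices grouped into levels $I_0=\{1\}$ and $I_l=\{j:2^{l-1}<j\le 2^l\}$. We assume that

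$$\sum_{j\in I_l}|\varphi_j(t)|\le C_\varphi 2^{l/2}\quad\text{for all } t \text{ and } l. \tag{1}$$

The Haar system and periodized Daubechies wavelets satisfy (1). Fix hyperparameters $\phi=(s,B,c)$ with $s,B>0$ and $0<c<1$, and let

$$\Lambda=\Big\{\lambda=1+\sum_{j\ge2}\theta_j\varphi_j:\ |\theta_j|\le Bj^{-s-1/2},\ \lambda\ge c\Big\}.$$

For sufficiently regular wavelets, this is the usual description of a Hölder–Zygmund ball of probability densities.

By (1), there is $B_1\ge1$ such that the level-$l$ part of any series obeying these coefficient bounds is at most $B_12^{-ls}$ in absolute value. Such a series and its truncations at the end of a level are bounded by $b=B_1/(1-2^{-s})$.

### 2.2 Cox Process

Let $P$ be a probability distribution on $\Lambda$. For $i=1,\ldots,N$, independently draw $\lambda_i\sim P$ and a scaling factor $\alpha_i$ from a fixed distribution on $(0,\bar\alpha]$. Given these, $x_i$ is a Poisson process with intensity $\alpha_i\lambda_i$. Only the $x_i$ are observed.

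The number of events $n_i$ has probabilities $\nu_n$ that do not depend on $P$ and satisfy $0<\nu_n\le\bar\alpha^n/n!$. Given $n_i=n$, the event times, listed in random order, have density

$$p_{P,n}(t_1,\ldots,t_n)=\int\lambda(t_1)\cdots\lambda(t_n)\,dP(\lambda).$$

This formula defines $p_{Q,n}$ for any mixing distribution $Q$ on probability densities. The squared Hellinger distance and the Kullback–Leibler divergence between the two laws of a count process are

$$h^2(P,Q)=\sum_n\nu_n\big\|\sqrt{p_{P,n}}-\sqrt{p_{Q,n}}\big\|_2^2,\qquad K(P,Q)=\sum_n\nu_n\int p_{P,n}\log\frac{p_{P,n}}{p_{Q,n}} .$$

We also use the Hilbert distance $\Delta$ given by

$$\Delta^2(P,Q)=\sum_n\frac{A^n}{n!}\|p_{P,n}-p_{Q,n}\|_2^2,\qquad A=2\bar\alpha/c .$$

If $Q$ is supported on intensities that are at least $c/2$, comparison with the $\chi^2$ divergence gives

$$h^2(P,Q)\le K(P,Q)\le\Delta^2(P,Q). \tag{2}$$

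Throughout, $\eta>0$ is arbitrarily small. Constants $C$ may depend on $\eta$, $\phi$, $C_\varphi$ and the law of the scaling factors. They never depend on $N$, $G$ or $m$.

## 3 Model and Methodology

### 3.1 Mixture of Poisson Processes

For $m$ a power of two, let $\Lambda_m$ consist of the functions $\lambda=1+\sum_{j=2}^m\theta_j\varphi_j$ with $|\theta_j|\le Bj^{-s-1/2}$ and $\lambda\ge c/2$. For the Haar system these are step functions on $m$ equal sub-intervals. A model with $G$ clusters is a distribution $Q=\sum_{g\le G}\tau_g\delta_{\lambda_g}$ on $\Lambda_m$. It has $Gm-1$ free parameters.

As in Ng and Murphy (2021), the scaling factors are maximized out. Up to a term free of $Q$, this leaves the log-likelihood

$$\mathcal L(Q)=\sum_{i=1}^N\log p_{Q,n_i}(x_i).$$

Let $\hat P_{G,m}$ be a measurable global maximizer over the models with at most $G$ clusters. Smoothness is enforced here by the coefficient bounds, in place of a Gaussian process penalty.

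### 3.2 Approximation by Finitely Many Clusters

We say that $P$ has *index* $r$ if, for every $\eta>0$, there is a constant $C$, possibly depending on $P$, such that the following hold for all $G$ and $m$.

- (R1) Some $Q$ with at most $G$ atoms, all in $\Lambda$, satisfies $\Delta^2(P,Q)\le CG^{-r+\eta}$.
- (R2) Every $Q$ with at most $G$ atoms, which may be arbitrary probability densities, satisfies $h^2(P,Q)\ge G^{-r-\eta}/C$.
- (R3) Every $Q$ on $\Lambda_m$ satisfies $h^2(P,Q)\ge m^{-2s-\eta}/C$.

The first two conditions identify the exponent of the best approximation by $G$ clusters. The third says that the population is no smoother than assumed.

**Theorem 3.1** *Let $s>0$.*

*(a) Every $P$ on $\Lambda$ satisfies* (R1) *with $r=2s+1$, with a constant that does not depend on $P$.*

*(b) There is a distribution $P^*$ on $\Lambda$ with index $2s+1$.*

*(c) Let the $\theta_j$ be independent and uniform on $[0,a_0j^{-s-1/2}]$, where $a_0>0$ is small enough that $\lambda\in\Lambda$ always. The law $P^\circ$ of $\lambda$ has index $4s+1$.*

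### 3.3 Risk of the MLE

Write $\ell(Q)=\mathcal L(Q)-\mathcal L(P)$, and define

$$\Xi_m=\sup_Q\Big\{\ell(Q)+\frac N2K(P,Q)\Big\}_+ .$$

The supremum is over all distributions on $\Lambda_m$, with any number of atoms. Thus $\Xi_m$ controls the overfitting of all the models at once.

**Proposition 3.2** *Uniformly over $P$ on $\Lambda$, we have $E\,\Xi_m\le C(m+Nm^{-2s})$.*

Put $\varepsilon_N=N^{-2s/(2s+1)}$, and let $m_N$ be the least power of two that is at least $N^{1/(2s+1)}$. Then $E\,\Xi_{m_N}\le Cm_N$. In this sense, the effective dimension of all mixtures together has the same order as that of one intensity.

**Theorem 3.3** *(a) For all $G$ and $m$,*

$$\sup_P E\,K(P,\hat P_{G,m})\le C\Big(\frac mN+m^{-2s}+G^{-2s-1+\eta}\Big).$$

*(b) Every estimator $\tilde P$ satisfies $\sup_PE\,h^2(P,\tilde P)\ge\varepsilon_N/C$. If $\tilde P$ has at most $G$ atoms, then*

$$\sup_P E\,h^2(P,\tilde P)\ge\big(\varepsilon_N+G^{-2s-1-\eta}\big)/C .$$

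*The suprema are over all distributions on $\Lambda$. Consequently, with*

$$\kappa=\frac{2s}{(2s+1)^2}\le\frac14,$$

*the MLE with $m=m_N$ attains the minimax rate $\varepsilon_N$ for every $G\ge N^{\kappa+\eta}$. No estimator with at most $N^{\kappa-\eta}$ clusters attains it.*

The value $\kappa=1/4$ occurs at $s=1/2$.

### 3.4 Model Selection

We compare the criteria on a common grid, consisting of the pairs $(G,m)$ with $1\le G\le N$ and $m\in\{1,2,4,\ldots,m_N\}$.

Split the indices, independently of the data, into folds $S_1,\ldots,S_J$ whose sizes differ by at most one. Let $\hat P^{(v)}_{G,m}$ be the MLE computed without $S_v$, and put

$$\mathrm{CV}(G,m)=\sum_{v=1}^J\sum_{i\in S_v}\log p_{\hat P^{(v)}_{G,m},\,n_i}(x_i).$$

Let $(\hat G,\hat m)$ maximize this score. Let $\tilde G$ be the smallest $G$ among the pairs whose score is within $m_N\log N$ of the maximum.

**Theorem 3.4** *Let the number of folds be arbitrary, with $2\le J\le N$.*

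*(a) Uniformly over $P$ on $\Lambda$, we have $E\,K(P,\hat P_{\hat G,\hat m})\le C\varepsilon_N$.*

*(b) If $P$ has index $r$, then*

$$\hat G\ge\tilde G=N^{\kappa_r+o_p(1)},\qquad \kappa_r=\frac{2s}{(2s+1)r}.$$

Next let $(\check G,\check m)$ maximize $\mathcal L(\hat P_{G,m})-a_N(Gm-1)$. We assume that $a_N$ is bounded away from zero and that $\log a_N=o(\log N)$. AIC has $a_N=1$, and BIC has $a_N=\frac12\log N$.

**Theorem 3.5** *Suppose that $P$ has index $r$, and put*

$$\beta=\Big(1+\frac1{2s}+\frac1r\Big)^{-1}<\frac{2s}{2s+1}.$$

*Then*

$$\check G=N^{\beta/r+o_p(1)},\qquad h^2(P,\hat P_{\check G,\check m})=N^{-\beta+o_p(1)} .$$

For these populations, even AIC selects too few clusters by a power of $N$.

Ng and Murphy (2021) also use cross-validation to select the hyperparameters. The training-set fits retain the optimal rate when this is done.

**Proposition 3.6** *Fix $J$ and a finite set $\Phi$ of hyperparameter triples. Let $\hat\gamma$ maximize the cross-validated score over $\gamma=(G,m,\phi)$, where $\phi\in\Phi$ and $(G,m)$ ranges over the grid belonging to $\phi$. If $P$ is supported on the class $\Lambda$ of some $(s,B,c)\in\Phi$, then*

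$$\frac1J\sum_{v=1}^J E\,K(P,\hat P^{(v)}_{\hat\gamma})\le CN^{-2s/(2s+1)},$$

*where $C$ may also depend on $J$ and $\Phi$.*

## 4 Examples

### 4.1 Two Populations

Table 1 evaluates the exponents for the populations of Theorem 3.1. The population $P^*$ is built from high-order dependence among the coefficients. The population $P^\circ$ shows that AIC and BIC also lose a power of $N$ without such dependence.

**Table 1** Powers of $N$ for the number of clusters and for the squared Hellinger error

| Population | $s$ | Clusters $\tilde G$ | Clusters, AIC and BIC | Error bound, cross-validation | Error, AIC and BIC |
|---|---|---|---|---|---|
| $P^*$ | 1/2 | 1/4 | 1/5 | −1/2 | −2/5 |
| $P^*$ | 1 | 2/9 | 2/11 | −2/3 | −6/11 |
| $P^*$ | 2 | 4/25 | 4/29 | −4/5 | −20/29 |
| $P^\circ$ | 1/2 | 1/6 | 1/7 | −1/2 | −3/7 |
| $P^\circ$ | 1 | 2/15 | 2/17 | −2/3 | −10/17 |
| $P^\circ$ | 2 | 4/45 | 4/49 | −4/5 | −36/49 |

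### 4.2 Populations with a Given Covariance

Let $P$ be any distribution on $\Lambda$, and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the covariance operator of $\lambda$. The eigenvalues of the kernel $p_{P,2}$ are at least as large. If $Q$ has $G$ atoms in $\Lambda_m$, then $p_{Q,2}$ has rank at most $G$. Therefore

$$h^2(P,Q)\ge\frac{\nu_2}{4b^2}\|p_{P,2}-p_{Q,2}\|_2^2\ge\frac{\nu_2}{4b^2}\sum_{j>G}\mu_j^2 .$$

Suppose that the $\mu_j$ decay no faster than a power of $j$. By Theorem 3.4(a), the cross-validated number of clusters then exceeds a positive power of $N$ with probability tending to one.

## 5 Discussion

When the intensities vary from one process to the next, a mixture can describe the law of the data very accurately without identifying any subpopulations. In the constructions below, its components act as nodes of a quadrature rule. Stable growth in the selected number of clusters is therefore to be expected, and it is not evidence that new groups have been discovered.

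The results support the use of cross-validation in Ng and Murphy (2021). At the optimal resolution, a count of parameters charges $Gm_N$ for a family whose total capacity to overfit is of order $m_N$. The proofs use the time interval only through (1), so they apply to spatial point patterns with a corresponding wavelet system.

There are several limitations. The exponents for the number of clusters are exact, but factors of order $N^{o(1)}$ are not determined. We have no nontrivial upper bound for $\hat G$ itself, only for $\tilde G$. The estimators are global maximizers, which the EM algorithm need not find. Unbounded scaling factors, log-Gaussian populations and the Gaussian process penalty itself are not covered.

## Appendix A: Proof of Theorem 3.1(a)

The following lemma combines Carathéodory reduction, as used in kernel quadrature with positive weights (Hayakawa et al. 2022), with the repeated partial colouring of discrepancy theory (Matoušek 1996).

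**Lemma A.1** *Let $P$ have finite support. Let $u$ take values in $\mathbb R^d$, with first coordinate equal to one. Let $v$ take values in a Hilbert space, with $\|v\|\le\rho$. There is a probability distribution $Q$ on at most $8d$ points of the support of $P$ such that*

$$\int u\,dQ=\int u\,dP,\qquad\Big\|\int v\,d(Q-P)\Big\|\le C\rho/\sqrt d .$$

*Proof* Suppose that the current distribution has $n>8d$ atoms, with weights $q_i$. Let $I$ index the $\lceil n/2\rceil$ lightest atoms. Then $q_i\le2/n$ for $i\in I$.

The map $V:z\mapsto\sum_{i\in I}z_iv_i$ has squared Hilbert–Schmidt norm at most $n\rho^2$. So at most $n/8$ of its squared singular values exceed $8\rho^2$. Let $W\subset\mathbb R^I$ consist of the vectors that are orthogonal to the corresponding right singular vectors and satisfy $\sum z_iu_i=0$. Then

$$\dim W\ge n/2-n/8-d\ge n/4,\qquad \|Vz\|^2\le8\rho^2|z|^2\quad(z\in W).$$

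Take a vertex $z$ of the symmetric polytope $\{z\in W:|z_i|\le q_i\}$. At least $n/4$ of its coordinates satisfy $|z_i|=q_i$. After replacing $z$ by $-z$ if necessary, at least $n/8$ satisfy $z_i=-q_i$.

Replace $q_i$ by $q_i+z_i$ for $i\in I$. This gives a probability distribution with at most $7n/8$ atoms and the same integral of $u$. Since $|z|^2\le\sum_Iq_i^2\le2/n$, the integral of $v$ changes by at most $4\rho/\sqrt n$.

Repeat until at most $8d$ atoms remain. The changes are dominated by a geometric series with sum $C\rho/\sqrt d$. ∎

For a finitely supported multi-index $\mathbf k=(k_2,k_3,\ldots)$, put

$$\Psi_{\mathbf k}(\theta)=\prod_{j\ge2}\frac{(\sqrt A\,\theta_j)^{k_j}}{\sqrt{k_j!}},\qquad \pi(\mathbf k)=\prod_{j\ge2}j^{k_j}.$$

We have $\langle\Psi(\theta),\Psi(\theta')\rangle=e^{A\langle\theta,\theta'\rangle}$ and $\langle\lambda^{\otimes n},\lambda'^{\otimes n}\rangle=(1+\langle\theta,\theta'\rangle)^n$. It follows that

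$$\Delta^2(P,Q)=e^A\Big\|\int\Psi\,d(P-Q)\Big\|^2 .$$

The norm of $\Psi$ is bounded on $\Lambda$. Sampling from $P$ therefore gives finitely supported distributions that are arbitrarily close to $P$ in $\Delta$. So we may assume that $P$ has finite support.

Let $M\ge1$ and $0<\eta<2s$. Let $u$ collect the coordinates of $\Psi$ with $\pi(\mathbf k)\le M$, starting with $\Psi_0=1$, and let $v$ collect the others. The number of coordinates of $u$ is at most

$$M^{1+\eta}\sum_{\mathbf k}\pi(\mathbf k)^{-1-\eta}=M^{1+\eta}\prod_{j\ge2}(1-j^{-1-\eta})^{-1}=C_1M^{1+\eta}.$$

On $\Lambda$, the other coordinates satisfy

$$\|v\|^2\le M^{-2s+\eta}\sum_{\mathbf k}\prod_j\frac{(AB^2j^{-1-\eta})^{k_j}}{k_j!}=M^{-2s+\eta}\exp\Big(AB^2\sum_{j\ge2}j^{-1-\eta}\Big).$$

For large $G$, take $d=\lfloor G/8\rfloor$ and $M=(d/C_1)^{1/(1+\eta)}$, padding $u$ with zeros. Lemma A.1 gives

$$\Delta^2(P,Q)\le CG^{-1-(2s-\eta)/(1+\eta)}.$$

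Bounded $G$ is covered by increasing $C$. Since $\eta$ is arbitrary, the assertion follows. ∎

## Appendix B: Proof of Theorem 3.1(b)

We show that the attainable moment arrays contain a cube, and that most corners of this cube are far from every array of low rank. The first step is the dual form of the mixed-norm inequality of Littlewood (1930) and Bohnenblust and Hille (1931).

**Lemma B.1** *Let $U_1,\ldots,U_k$ be disjoint sets of size $D$, and let $\rho=(3D)^{-(k-1)/2}$. Every array in $[-\rho,\rho]^{U_1\times\cdots\times U_k}$ equals $(E\,\xi_{j_1}\cdots\xi_{j_k})$ for some random signs $\xi_j$.*

*Proof* By separation of convex sets, it suffices to show that every array $T$ satisfies

$$\max_\xi\sum T_{j_1\ldots j_k}\xi_{j_1}\cdots\xi_{j_k}\ge\rho\|T\|_1 .$$

Choose the signs in $U_1,\ldots,U_{k-1}$ independently and uniformly, and then choose those in $U_k$ optimally. This shows that the maximum is at least $\sum_{j\in U_k}E|Y_j|$, where

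$$Y_j=\sum_{j_1,\ldots,j_{k-1}} T_{j_1\ldots j_{k-1}j}\,\xi_{j_1}\cdots\xi_{j_{k-1}} .$$

Apply the bound $E(\sum a_i\xi_i)^4\le3(\sum a_i^2)^2$ and Minkowski's inequality to one block at a time. This gives $EY_j^4\le3^{k-1}(EY_j^2)^2$. The Hölder and Cauchy–Schwarz inequalities now yield

$$E|Y_j|\ge3^{-(k-1)/2}\|T_{\cdot j}\|_2\ge\rho\|T_{\cdot j}\|_1. \qquad ∎$$

The second step is the counting method of Warren (1968), in the following form (Goldberg and Jerrum 1995). If $n\ge w$, then $n$ real polynomials of degree at most $k$ in $w$ variables take at most $(8ekn/w)^w$ sign patterns in $\{-1,0,1\}^n$.

*Moment arrays.* For each pair $k,l\ge1$ with $2^{l-1}\ge k$, fix disjoint sets $U_1,\ldots,U_k\subset I_l$ of size $D=\lfloor2^{l-1}/k\rfloor$. For any mixing distribution $Q$, define an array indexed by $U_1\times\cdots\times U_k$:

$$T_{kl}(Q)=\Big(\int\prod_{a=1}^k\langle\lambda,\varphi_{j_a}\rangle\,dQ(\lambda)\Big)_{j_1,\ldots,j_k}.$$

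Its entries are coefficients of $p_{Q,k}$. By (1),

$$\|T_{kl}(P)-T_{kl}(Q)\|_1\le(C_\varphi2^{l/2})^k\|p_{P,k}-p_{Q,k}\|_1\le 2\nu_k^{-1/2}(C_\varphi2^{l/2})^k\,h(P,Q). \tag{3}$$

*Construction.* Put $b_l=\min\{B,(1-c)/C_\varphi\}\,2^{-l(s+1/2)}$. For every choice of signs, the function $1+b_l\sum_{j\in\cup U_a}\xi_j\varphi_j$ belongs to $\Lambda$.

Draw independent uniform sign arrays $\sigma_{kl}$, one for each pair $(k,l)$. By Lemma B.1, there is a distribution $P_{kl}$ on $\Lambda$, depending only on $\sigma_{kl}$, with $T_{kl}(P_{kl})=b_l^k\rho\,\sigma_{kl}$. Let

$$P^*=\sum_{k,l}\omega_{kl}P_{kl},\qquad\omega_{kl}\propto2^{-k}l^{-2}.$$

Then $T_{kl}(P^*)=\omega_{kl}b_l^k\rho\,\sigma_{kl}+R_{kl}$, where $R_{kl}$ is independent of $\sigma_{kl}$.

*Condition* (R2). Fix $k\ge2$, and let $G_{kl}=\lfloor\delta_kD^{k-1}\rfloor$ for a small $\delta_k>0$. Take $l$ large enough that $G_{kl}\ge1$, and condition on $R_{kl}$.

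Suppose that $Q$ has at most $G_{kl}$ atoms. Absorb each weight into one factor. The $D^k$ entries of $T_{kl}(Q)-R_{kl}$ are then polynomials of degree $k$ in $kDG_{kl}\le k\delta_kD^k$ real variables. For $\delta_k$ small enough, they take at most $\exp(D^k/16)$ sign patterns.

By Hoeffding's inequality, $\sigma_{kl}$ differs from a given pattern in fewer than $D^k/4$ entries with probability at most $\exp(-D^k/8)$. At any entry where they differ, $|T_{kl}(P^*)-T_{kl}(Q)|\ge\omega_{kl}b_l^k\rho$. Hence, with probability at least $1-\exp(-D^k/16)$, all these $Q$ satisfy

$$\|T_{kl}(P^*)-T_{kl}(Q)\|_1\ge\omega_{kl}b_l^k\rho D^k/4 .$$

By (3), there is $c_k>0$ such that they all satisfy

$$h(P^*,Q)\ge c_k\,l^{-2}\,2^{-lks-l(k-1)/2}. \tag{4}$$

By the Borel–Cantelli lemma, almost surely (4) holds for every $k\ge2$ and all sufficiently large $l$. Given $G$, take the least such $l$ with $G_{kl}\ge G$. Then $2^{l(k-1)}\le C_kG$, and so

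$$h(P^*,Q)\ge c_k'(\log 2G)^{-2}\,G^{-1/2-sk/(k-1)} .$$

Taking $k$ large proves (R2) with $r=2s+1$.

*Condition* (R3). Take $k=1$. If $Q$ is supported on $\Lambda_m$ and $2^{l-1}\ge m$, then $T_{1l}(Q)=0$. Only one sign pattern needs to be excluded, so the same argument gives (4) with $k=1$, almost surely for all large $l$. Taking the least admissible $l$ proves (R3).

Fix a realization for which all these conclusions hold. Part (a) supplies (R1). ∎

## Appendix C: Proof of Theorem 3.1(c)

### C.1 Lower Bounds

The mean of $\theta_j$ is $a_0j^{-s-1/2}/2$. Condition (R3) therefore follows from (3) with $k=1$ and $2^{l-1}=m$.

For (R2), let $Q$ have at most $G$ atoms. Choose a level of size $D=|I_l|\in[2G,4G]$. Let $H$ be the orthogonal projection in $\mathbb R^{I_l}$ onto the complement of the level-$l$ coefficient vectors of the atoms. Its rank is at least $D/2$. Put

$$f(t,t')=\sum_{j,j'\in I_l}H_{jj'}\varphi_j(t)\varphi_{j'}(t').$$

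Then $\int fp_{Q,2}=0$, $\|f\|_2\le\sqrt D$ and $\|f\|_\infty\le CD$. Under $P^\circ$, the covariance matrix of these coefficients is diagonal, with entries at least $D^{-2s-1}/C$. Hence $\int fp_{P^\circ,2}\ge D^{-2s}/C$.

Write $e=\sqrt{p_{Q,2}}-\sqrt{p_{P^\circ,2}}$, so that $p_{Q,2}-p_{P^\circ,2}=2e\sqrt{p_{P^\circ,2}}+e^2$. Integrating against $f$ gives

$$D^{-2s}\le C\big(\sqrt D\,\|e\|_2+D\|e\|_2^2\big).$$

Thus $\|e\|_2\ge D^{-2s-1/2}/C$, and $h^2(P^\circ,Q)\ge\nu_2\|e\|_2^2\ge G^{-4s-1}/C$.

### C.2 Upper Bound

The use of binary codes for cubature follows Kuperberg (2006). We use the generalized codes of Goppa (1970) and Bezzateev and Shekhunova (1997), together with a random sign shift. Zech and Schwab (2020) obtain a related doubling of exponents for quadrature with signed weights.

*Expansion in signs.* A uniform variable on $[0,1]$ has the form $1/2+\sum_{i\ge1}2^{-i-1}\xi_i$, with independent uniform signs. The number of pairs $(j,i)$ with $j^{-s-1/2}2^{-i}\ge x^{-s-1/2}$ is $O(x)$. After ordering the terms by size, we can therefore write

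$$\lambda_\xi=\bar\lambda+\sum_{i\ge1}\xi_if_i,\qquad\|f_i\|_2\le Ci^{-s-1/2}.$$

Here $\lambda_\xi\in\Lambda$ for all $\xi\in[-1,1]^{\mathbb N}$.

Let $F(\xi)=(\sqrt{A^n/n!}\,\lambda_\xi^{\otimes n})_{n\ge0}$. The distance $\Delta$ is the distance between expectations of $F$. For a finite set $T$, let $\hat F(T)=E[F(\xi)\prod_{i\in T}\xi_i]$. This is an average of the mixed derivative of $F$ in the coordinates of $T$. If $|T|=k$, it follows that

$$\|\hat F(T)\|^2\le\sum_{n\ge k}\frac{A^n\,n!\,b^{2(n-k)}}{((n-k)!)^2}\prod_{i\in T}\|f_i\|_2^2\le e^{2Ab^2}k!\prod_{i\in T}\big(2A\|f_i\|_2^2\big).$$

The last step uses $\binom nk\le2^n$.

List the irreducible polynomials over $\mathbb F_2$ as $q_1,q_2,\ldots$, in order of their degrees $d_i$. There are at least $2^d/(2d)$ of degree $d$, so $2^{d_i}\le Ci\log(2i)$. Put $d_T=\sum_{i\in T}d_i$. We claim that, for $0<\eta<s$,

$$\sum_T2^{(2s-\eta)d_T}\|\hat F(T)\|^2<\infty. \tag{5}$$

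Indeed, the sum is at most $C\sum_T|T|!\prod_{i\in T}w_i$, where $w_i=C2^{(2s-\eta)d_i}i^{-2s-1}$ is summable. Choose $i_1$ with $\sum_{i>i_1}w_i\le1/2$. Grouping the sets by their number $k$ of elements above $i_1$ bounds the last sum by

$$\prod_{i\le i_1}(1+w_i)\sum_{k\ge0}2^{-k}\frac{(k+i_1)!}{k!}<\infty .$$

*The code.* It suffices to treat $G=2^u$ with $u\ge2$. Choose $g=q_{i_0}$ uniformly among the irreducible polynomials of degree $u$. In the field $\mathbb K=\mathbb F_2[z]/(g)$, set $y_i=q_i'/q_i$ for $i\ne i_0$. Write $y_T=\sum_{i\in T}y_i$.

By unique factorization, fewer than $2^{u-1}$ sets $T$ have $d_T\le u-2$. None of them contains $i_0$. Choose $y_{i_0}$ uniformly among the elements of $\mathbb K$ that differ from $y_T$ for all these sets.

Fix a nonempty $T$, and consider two cases.

- If $i_0\in T$, then $y_T=0$ requires $d_T\ge2u-1$. Given $g$, it has probability at most $2/G$.
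- If $i_0\notin T$, then $y_T=q_T'/q_T$, where $q_T=\prod_{i\in T}q_i$. Since $q_T$ is squarefree, $q_T'\ne0$. In characteristic two a derivative contains only even powers, so $q_T'=w^2$ for a polynomial $w$ of degree less than $d_T/2$. Thus $y_T=0$ requires $g\mid w$. This forces $d_T>2u$, and it holds for at most $d_T/(2u)$ choices of $g$.

Together these give

$$\Pr(y_T=0)\le\frac{d_T+2}{G}\,1\{d_T\ge2u-1\}. \tag{6}$$

Draw independent uniform signs $\zeta_i$. For each of the $G$ additive characters $\chi$ of $\mathbb K$, take the intensity $\lambda_\xi$ with $\xi_i=\zeta_i\chi(y_i)$. Let $Q$ give these intensities equal weights.

As a function of $\zeta$, the average of $F$ under $Q$ has Walsh coefficients $\hat F(T)1\{y_T=0\}$. Parseval's identity, (5) and (6) give

$$E\,\Delta^2(P^\circ,Q)=\sum_{T\ne\emptyset}\|\hat F(T)\|^2\Pr(y_T=0)\le CG^{-1}2^{-(2u-1)(2s-2\eta)}\le CG^{-4s-1+4\eta}.$$

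Some realization of $Q$ obeys this bound. This proves (R1). ∎

## Appendix D: Risk of the MLE

### D.1 Proof of Proposition 3.2

We use an offset Rademacher process, as in Liang et al. (2015). The contraction principle is needed in the following form (Meir and Zhang 2003, Lemma 5). Suppose that $|g_i(Q)-g_i(Q')|\le|f_i(Q)-f_i(Q')|$ for all $i,Q,Q'$. For independent uniform signs $\epsilon_i$ and any function $a(Q)$,

$$E\sup_Q\Big\{a(Q)+\sum_i\epsilon_ig_i(Q)\Big\}\le E\sup_Q\Big\{a(Q)+\sum_i\epsilon_if_i(Q)\Big\}.$$

*Reduction to a linear process.* To account for the positive part in $\Xi_m$, include $Q=P$ in every supremum. Let $\ell_n$ and $K_n$ be the contributions to $\ell$ and $K$ from processes with $n$ events. Then

$$\Xi_m\le\sum_{n\ge1}\Xi^{(n)},\qquad\Xi^{(n)}=\sup_Q\Big\{\ell_n(Q)-E\ell_n(Q)-\frac N2K_n(P,Q)\Big\}.$$

Fix $n$, and put $f_Q=p_{Q,n}-p_{P,n}$. Both densities lie in $[(c/2)^n,b^n]$. The logarithm is $(2/c)^n$-Lipschitz on this interval, and

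$$K_n(P,Q)\ge\nu_n\|f_Q\|_2^2/(4b^n). \tag{7}$$

Write $Z(f)=\sum_{i:n_i=n}\epsilon_if(x_i)$. Symmetrization, contraction and (7) give

$$E\,\Xi^{(n)}\le2E\sup_Q\Big\{(2/c)^nZ(f_Q)-\frac{N\nu_n}{16b^n}\|f_Q\|_2^2\Big\}. \tag{8}$$

For $\mathbf l\in\mathbb N_0^n$, let $\Pi_{\mathbf l}$ be the orthogonal projection onto the tensor product of levels $l_1,\ldots,l_n$. The expansion $f_Q=\sum_{\mathbf l}\Pi_{\mathbf l}f_Q$ converges uniformly. Put $l_*=\max_al_a$ and $l'=\sum_al_a-l_*$.

Choose $\sigma$ with $\max(0,s-1/2)<\sigma<s$, and then $\delta>0$ with $\sigma(1+\delta)<s$. For $0<M\le m$, let

$$\mathcal A=\{\mathbf l:\ 2^{l_*+(1+\delta)l'}\le M\}.$$

In the sums below, we first fix the position of a largest coordinate and the values of the other $n-1$ coordinates, and sum over $l_*$.

*Blocks in $\mathcal A$.* Their total dimension is at most

$$\sum_{\mathbf l\in\mathcal A}2^{l_*+l'}\le2nM(1-2^{-\delta})^{-(n-1)}\le C^nM .$$

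Every tensor basis function $\psi$ satisfies $EZ(\psi)^2\le N\nu_nb^n$. Apply the Cauchy–Schwarz inequality to these coordinates, and maximize the resulting quadratic in $\|f_Q\|_2$. These blocks, together with the negative term, contribute at most $C^nM$ to (8).

*Blocks outside $\mathcal A$.* The level-$l$ part of an intensity is a convex combination of the corners of its coefficient box. Hence $\Pi_{\mathbf l}p_{Q,n}$ lies in the convex hull of at most $2^{n2^{l_*}}$ fixed functions, each bounded by $B_1^n2^{-s(l_*+l')}$. This holds whatever the number of atoms of $Q$. If $2^{l_*}>m$, then $\Pi_{\mathbf l}f_Q$ is either zero or the fixed function $-\Pi_{\mathbf l}p_{P,n}$.

Apply the maximal inequality for finitely many Rademacher sums conditionally on the data. The expected number of processes with $n$ events is $N\nu_n$, so

$$E\sup_Q|Z(\Pi_{\mathbf l}f_Q)|\le C^n\sqrt{N\nu_n}\,\min(2^{l_*},m)^{1/2}\,2^{-s(l_*+l')} .$$

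It remains to sum the last two factors. The terms with $2^{l_*}>m$ sum to at most $C^nm^{1/2-s}$. For $\mathbf l\notin\mathcal A$ with $2^{l_*}\le m$, we have

$$2^{(1/2-s)l_*-sl'}\le M^{-\sigma}\,2^{(1/2-s+\sigma)l_*}\,2^{-(s-\sigma(1+\delta))l'} .$$

These terms sum to at most $C^nm^{1/2-s}(m/M)^\sigma$. Both sums are at most $C^nm^{1/2}M^{-s}$. We have shown that

$$E\,\Xi^{(n)}\le C^n\big(M+\sqrt{N\nu_nm}\,M^{-s}\big).$$

Taking $M=m\nu_n^{1/(2s+2)}$ gives

$$E\,\Xi^{(n)}\le C^n\nu_n^{1/(2s+2)}\big(m+\sqrt N\,m^{1/2-s}\big).$$

Since $\nu_n\le\bar\alpha^n/n!$, this is summable in $n$. Finally, $\sqrt N\,m^{1/2-s}\le m+Nm^{-2s}$. ∎

### D.2 Proof of Theorem 3.3

Suppose that $P$ satisfies (R1) with exponent $r$. Truncate each atom of the approximation after $m$ coefficients. Each atom changes by at most $bm^{-s}$ in supremum norm, so its $n$th tensor power changes by at most $nb^nm^{-s}$. The truncated atoms belong to $\Lambda_m$ when $bm^{-s}\le c/2$. For the finitely many other values of $m$, use the constant intensity.

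By (2), we obtain a model $Q_{G,m}$ with at most $G$ clusters such that

$$K(P,Q_{G,m})\le C(G^{-r+\eta}+m^{-2s}). \tag{9}$$

By the definitions of $\Xi_m$ and the MLE,

$$\frac N2K(P,\hat P_{G,m})\le\Xi_m-\ell(\hat P_{G,m})\le\Xi_m-\ell(Q_{G,m}). \tag{10}$$

Taking expectations and using Proposition 3.2 gives

$$E\,K(P,\hat P_{G,m})\le C\big(m/N+m^{-2s}+G^{-r+\eta}\big). \tag{11}$$

Part (a) follows from Theorem 3.1(a).

The bound $\varepsilon_N/C$ in part (b) is the classical one for a single intensity. Take $2^l=16m_N$, and consider the point masses at $1+a2^{-l(s+1/2)}\sum_{j\in I_l}\xi_j\varphi_j$, with $a>0$ small. The Varshamov–Gilbert lemma provides $\exp(2^l/C)$ of them whose pairwise squared $L^2$ distances are of order $a^22^{-2ls}$. For any two,

$$h^2\ge\nu_1\|\lambda-\lambda'\|_2^2/(4b),\qquad NK\le N\bar\alpha\|\lambda-\lambda'\|_2^2/c\le Ca^22^l .$$

For small $a$, Fano's inequality gives the assertion (Tsybakov 2009, Chapter 2). The term involving $G$ follows from (R2) for $P^*$. The conclusions about $\kappa$ follow because $N^{-\kappa(2s+1)}=\varepsilon_N$. ∎

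## Appendix E: Model Selection

Write $\Xi=\Xi_{m_N}$, so that $E\,\Xi\le Cm_N$. Every model on the grid is supported on $\Lambda_{m_N}$. Hence (10) holds on the grid with $\Xi$ in place of $\Xi_m$.

### E.1 Proof of Theorem 3.4

For $\gamma=(G,m)$, put $\mathrm{cv}(\gamma)=\mathrm{CV}(\gamma)-\mathcal L(P)$. Let $\ell_v$ and $\ell_{-v}$ be the contributions to $\ell$ from $S_v$ and its complement. The optimality of the two fits gives

$$\ell_v(\hat P_\gamma)=\ell(\hat P_\gamma)-\ell_{-v}(\hat P_\gamma)\ge\ell(\hat P^{(v)}_\gamma)-\ell_{-v}(\hat P^{(v)}_\gamma)=\ell_v(\hat P^{(v)}_\gamma).$$

Summing over $v$ and using (10), we find that every $\gamma$ satisfies

$$0\le\frac N2K(P,\hat P_\gamma)\le\Xi-\mathrm{cv}(\gamma). \tag{12}$$

Fix $\gamma_0=(G_0,m_N)$, and put $W=\Xi-\mathrm{cv}(\gamma_0)\ge0$. Each training set has at least $N/3$ observations and is independent of its test fold. If $P$ satisfies (R1) with exponent $r$, then (11) gives

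$$EW=E\,\Xi+\sum_v|S_v|\,E\,K(P,\hat P^{(v)}_{\gamma_0})\le C\big(m_N+NG_0^{-r+\eta}\big).$$

For part (a), take $G_0=N$ and $r=2s+1$. By (12), the selected model has $K\le2W/N$. The assertion follows.

For part (b), take $G_0=\lceil N^{\kappa_r+\delta}\rceil$ with $\delta>0$ small. Choosing $\eta$ small enough gives $W=O_p(m_N)$. By (12), $\max_\gamma\mathrm{cv}(\gamma)-\mathrm{cv}(\gamma_0)\le W$. Hence $\tilde G\le G_0$ with probability tending to one.

Conversely, (12) shows that every model within $m_N\log N$ of the maximum satisfies

$$h^2(P,\hat P_\gamma)\le2(W+m_N\log N)/N=O_p(\varepsilon_N\log N).$$

Condition (R2) now gives $\tilde G\ge N^{\kappa_r-o_p(1)}$. Finally, $\hat G\ge\tilde G$ by definition. ∎

### E.2 Proof of Theorem 3.5

Choose a grid point with $G_0\asymp N^{\beta/r}$ and $m_0\asymp N^{\beta/(2s)}$. This is possible because $\beta<2s/(2s+1)$ and, by Theorem 3.1(a), $r\ge2s+1$. Then $G_0m_0\asymp N^{1-\beta}$.

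Put $W=\Xi-\ell(Q_{G_0,m_0})\ge0$. By (9), $EW\le CN^{1-\beta+\eta}$. Compare the values of the criterion at $(\check G,\check m)$ and $(G_0,m_0)$. Together with (10), this gives

$$\frac N2K(P,\hat P_{\check G,\check m})+a_N\check G\check m\le W+a_NG_0m_0 .$$

Both terms on the left are nonnegative. Therefore

$$h^2(P,\hat P_{\check G,\check m})\le N^{-\beta+o_p(1)},\qquad\check G\check m\le N^{1-\beta+o_p(1)} .$$

By (R2) and (R3), the first inequality implies

$$\check G\ge N^{\beta/r-o_p(1)},\qquad\check m\ge N^{\beta/(2s)-o_p(1)} .$$

Since $1-\beta=\beta/r+\beta/(2s)$, the second inequality then forces $\check G\le N^{\beta/r+o_p(1)}$. Another application of (R2) gives $h^2\ge N^{-\beta-o_p(1)}$. ∎

### E.3 Proof of Proposition 3.6

We adapt the usual oracle argument for cross-validation (van der Laan et al. 2004) by treating each number of events separately. Put

$$\Upsilon_v=\max_\gamma\Big\{\ell_v(\hat P^{(v)}_\gamma)+\frac{|S_v|}2K(P,\hat P^{(v)}_\gamma)\Big\}.$$

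Then $\Upsilon_v\le\sum_{n\ge1}\Upsilon_v^{(n)}$, where $\Upsilon_v^{(n)}$ is the same maximum formed from the contributions with $n$ events.

Condition on the training set. For a fitted candidate $Q$ and a test observation, let $g=1\{n_i=n\}\log(p_{Q,n}/p_{P,n})(x_i)$. All candidate intensities lie between two fixed positive constants. Hence $|g|\le Cn$ and, as in (7), $Eg^2\le C^nK_n$.

Take $t=C_2^{-n}$ with $C_2$ large. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ gives $Ee^{tg}\le e^{-tK_n/2}$. There are at most $CN^2$ candidates, so $E\Upsilon_v^{(n)}\le C^n\log N$. The bound on $|g|$ also gives $E\Upsilon_v^{(n)}\le CnN\nu_n$. Interpolating between the two bounds, we obtain

$$E\Upsilon_v\le\sum_{n\ge1}(C^n\log N)^{1-\eta}(CnN\nu_n)^\eta\le CN^\eta\log N .$$

Let $\gamma_0=(N,m_N,\phi)$, where $\phi=(s,B,c)$ is the triple in the statement. Since $\mathrm{cv}(\hat\gamma)\ge\mathrm{cv}(\gamma_0)$,

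$$\frac12\sum_v|S_v|\,K(P,\hat P^{(v)}_{\hat\gamma})\le\sum_v\Upsilon_v-\mathrm{cv}(\gamma_0).$$

Take $\eta<1/(2s+1)$. By (11), the expectation of the right side is at most $CN^{1/(2s+1)}$. Since $|S_v|\ge N/(2J)$, the result follows. ∎

## References

Barrack, D., & Preston, S. (2017). Classification and clustering for observations of event time data using non-homogeneous Poisson process models. arXiv:1703.02111.

Bezzateev, S.V., & Shekhunova, N.A. (1997). One generalization of Goppa codes. In *Proceedings of the IEEE international symposium on information theory*.

Bohnenblust, H.F., & Hille, E. (1931). On the absolute convergence of Dirichlet series. *Ann. of Math.*, *32*, 600–622.

Cai, D., Campbell, T., Broderick, T. (2021). Finite mixture models do not reliably learn the number of components. In *Proceedings of the 38th international conference on machine learning*.

Chhor, J., Klopp, O., Tsybakov, A.B. (2024). Generalized multi-view model: adaptive density estimation under low-rank constraints. arXiv:2404.17209.

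Delaigle, A., & Meister, A. (2021). Nonparametric density estimation for intentionally corrupted functional data. *Statist. Sinica*, *31*. arXiv:1912.07879.

Fraley, C., & Raftery, A.E. (2002). Model-based clustering, discriminant analysis, and density estimation. *J. Amer. Statist. Assoc.*, *97*, 611–631.

Gassiat, E., & van Handel, R. (2013). Consistent order estimation and minimal penalties. *IEEE Trans. Inform. Theory*, *59*, 1115–1128.

Ghosal, S., & van der Vaart, A.W. (2001). Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities. *Ann. Statist.*, *29*, 1233–1263.

Goldberg, P.W., & Jerrum, M.R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, *18*, 131–148.

Goppa, V.D. (1970). A new class of linear correcting codes. *Problemy Peredachi Informatsii*, *6*(3), 24–30.

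Hayakawa, S., Oberhauser, H., Lyons, T. (2022). Positively weighted kernel quadrature via subsampling. In *Advances in neural information processing systems 35*.

Keribin, C. (2000). Consistent estimation of the order of mixture models. *Sankhyā Ser. A*, *62*, 49–66.

Kuperberg, G. (2006). Numerical cubature using error-correcting codes. *SIAM J. Numer. Anal.*, *44*, 897–907.

Leroux, B.G. (1992). Consistent estimation of a mixing distribution. *Ann. Statist.*, *20*, 1350–1360.

Li, J.Q., & Barron, A.R. (2000). Mixture density estimation. In *Advances in neural information processing systems 12* (pp. 279–285).

Liang, T., Rakhlin, A., Sridharan, K. (2015). Learning with square loss: localization through offset Rademacher complexity. In *Proceedings of the 28th conference on learning theory*.

Littlewood, J.E. (1930). On bounded bilinear forms in an infinite number of variables. *Quart. J. Math.*, *1*, 164–174.

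Luschgy, H., & Pagès, G. (2002). Functional quantization of Gaussian processes. *J. Funct. Anal.*, *196*, 486–531.

Ma, Y., Wu, Y., Yang, P. (2025). On the best approximation by finite Gaussian mixtures. *IEEE Trans. Inform. Theory*, *71*.

Makovoz, Y. (1996). Random approximants and neural networks. *J. Approx. Theory*, *85*, 98–109.

Matoušek, J. (1996). Improved upper bounds for approximation by zonotopes. *Acta Math.*, *177*, 55–73.

Meir, R., & Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, *4*, 839–860.

Ng, T.L.J., & Murphy, T.B. (2021). Model-based clustering of count processes. *Journal of Classification*, *38*, 188–211.

Polyanskiy, Y., & Wu, Y. (2020). Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244.

Rakhlin, A., Panchenko, D., Mukherjee, S. (2005). Risk bounds for mixture density estimation. *ESAIM Probab. Stat.*, *9*, 220–229.

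Siegel, J.W., & Xu, J. (2024). Sharp bounds on the approximation rates, metric entropy, and n-widths of shallow neural networks. *Found. Comput. Math.*, *24*, 481–537.

Smyth, P. (2000). Model selection for probabilistic clustering using cross-validated likelihood. *Stat. Comput.*, *10*, 63–72.

Tsybakov, A.B. (2009). *Introduction to nonparametric estimation*. New York: Springer.

van der Laan, M.J., Dudoit, S., Keleş, S. (2004). Asymptotic optimality of likelihood-based cross-validation. *Stat. Appl. Genet. Mol. Biol.*, *3*, Article 4.

Vandermeulen, R.A. (2023). Sample complexity using infinite multiview models. arXiv:2302.04292.

Warren, H.E. (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, *133*, 167–178.

Zech, J., & Schwab, C. (2020). Convergence rates of high dimensional Smolyak quadrature. *ESAIM Math. Model. Numer. Anal.*, *54*, 1259–1307.
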